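\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tV}{\widetilde V}
\newcommand{\tT}{\widetilde T}

\title{Sharp limits of the eigenproblem allocation\\ under Hartley--Rao sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Weso\l owski and Wieczorkowski reduced equal-precision allocation in two-stage sampling to an eigenproblem: an eigenvalue $\lambda$ is the optimal squared coefficient of variation, and its eigenvector gives the sample sizes. When the $m$ primary units are drawn by the Hartley--Rao scheme, this solution optimizes an approximate variance. We determine how far it can be improved in terms of the true variance. Suppose that in the eigenvector allocation the first-stage inclusion probabilities are at most $\varepsilon$, each stratum receives at least $\varepsilon^{-2}$ primary units, and the real-valued second-stage sizes are feasible. We prove that the true optimum is $(1+O(\varepsilon^{1/3}))\lambda$. Nevertheless, the eigenvector allocation can be worse than the optimum by a factor of order $\sqrt{\varepsilon m}$, and for small $\varepsilon$ this is the largest possible order. If each first-stage size may be changed by less than $w$, the worst-case factor has order $\sqrt{m/w}$, for fixed small $\varepsilon$. The main tool is an error bound for the Hartley--Rao variance formula, averaged over consecutive sample sizes. It shows that, for large samples with small inclusion probabilities, the formula is accurate at almost all sample sizes, with no further condition on the frame or the study variable.
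\end{abstract}

\section{Introduction}
Consider a stratum of $M$ units with relative sizes $p_i>0$, $\sum_ip_i=1$, and values $y_i$ with total $Y$. In the Hartley--Rao scheme the units are placed in uniformly random order on a circle of length one, as arcs of lengths $p_i$. The sample consists of the arcs containing the points $U+r/m$, $r=1,\ldots,m$, where $U$ is uniform on the circle. We call a positive integer $m$ {\em admissible} if $\pi_i=mp_i\le1$ for all $i$. Let $V(m)$ be the variance of the $\pi$-estimator of $Y$, and put
$$f_i=y_i/p_i-Y,\qquad \sigma^2=\sum_ip_if_i^2 .$$
Sampling with replacement has variance $\sigma^2/m$. Hartley and Rao (1962) derived, for large $M$ and relatively small $m$, the approximation
\begin{equation}\label{HR}
\tV(m)=\tfrac1m\sum_ip_if_i^2\,\bigl(1-(m-1)p_i\bigr).
\end{equation}

Since \eqref{HR} has the form $A/m-c$, it is well suited to allocation problems. Niemiro and Weso\l owski (2001) showed that, for two-stage simple random sampling, the best common precision in several subpopulations is an eigenvalue. Weso\l owski and Wieczorkowski (2015), referred to below as WW, extended the method. Their Theorem 3.5 covers the Hartley--Rao scheme through \eqref{HR}, and it is the case they apply to the Polish Labour Force Survey. They call the resulting allocation approximately optimal and do not bound the error. Later work treats other schemes and cost constraints, see Khan and Weso\l owski (2019).

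An allocation method needs to know $V(m)$ as a function of $m$, for one fixed frame. We show that this function stays close to $\tV(m)$ except for rare upward spikes, and that the eigenvector can point exactly at a spike. Assume that the eigenvector allocation has first-stage inclusion probabilities at most $\varepsilon$, at least $\varepsilon^{-2}$ primary units per stratum, and feasible second-stage sizes. As in WW, second-stage sizes are real numbers. For small $\varepsilon$ we obtain the following.
\begin{itemize}
\item The eigenvalue is the true optimal squared coefficient of variation (CV), up to a factor $1+O(\varepsilon^{1/3})$.
\item The eigenvector allocation can miss this optimum by a factor of order $\sqrt{\varepsilon m}$, and by no more. The announced CV can tend to zero while the true CV stays bounded away from zero.
\item For fixed $\varepsilon$, the best correction by less than $w$ primary units per stratum leaves a worst-case factor of order $\sqrt{m/w}$. So no correction of size $o(m)$ keeps the loss bounded.
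\end{itemize}

The closest earlier results concern one sample size at a time. Formulas for second-order inclusion probabilities are given by Connor (1966) and by van Berkel and Vondenhoff (2026). Knottnerus (2011) showed that standard approximations of these probabilities may fail when the sample and population sizes are comparable, and that variance formulas for rejective sampling apply under additional assumptions. For a {\em fixed} order of units, systematic sampling is known to be unsafe, see Douc, Capp\'e and Moulines (2005), Chauvet (2012) and Gerber, Chopin and Whiteley (2019). Our example uses the two-size frame of Douc, Capp\'e and Moulines. They list it in alternating order and report that in simulations a random permutation removes the anomaly. We show that an unbounded design effect survives the permutation when the two sizes are suitably tuned. We know of no earlier sharp bound for the design effect in random order, nor of a result on almost all sample sizes.

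Section 2 treats a single stratum and contains most of the work. Section 3 gives the results on allocation. A numerical example is in Section 4 and conclusions are in Section 5. Throughout, $C$ and the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ are absolute, unless stated otherwise.

\section{The variance as a function of the sample size in single-stage sampling}

\subsection{The error bound and a Fourier identity}

\begin{theorem}\label{main}
Let $m$ be admissible and let $s$ be any number with $\sum_ip_i^2\le s\le1/m$.

{\rm(a)} We have
$$-C\sigma^2\sqrt{s/m}\;\le\;V(m)-\tV(m)\;\le\;C\sigma^2\sqrt s .$$

{\rm(b)} Suppose also that $s\ge m^{-3/2}$, that $w$ is an integer with $1\le w\le m$, and that $m+w-1$ is admissible. Then
$$\frac1w\sum_{\nu=m}^{m+w-1}|V(\nu)-\tV(\nu)|\;\le\;C\sigma^2\sqrt{s/w}.$$
\end{theorem}

\begin{remark}
The choice $s=\sum_ip_i^2$ is always allowed in (a). Thus the design effect $mV(m)/\sigma^2$ is at most $1+C(\sum_i\pi_i^2)^{1/2}\lesssim\sqrt m$. Next suppose that $\sigma>0$, $2m\max_ip_i\le\varepsilon\le1/2$ and $m\ge\varepsilon^{-2}$. By (b) with $w=m$ and $s=\varepsilon/m$, the mean of $|V(\nu)/\tV(\nu)-1|$ over $m\le\nu<2m$ is $O(\sqrt\varepsilon)$. In this sense \eqref{HR} is accurate at almost all sample sizes.
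\end{remark}

The proof is completed in Subsection \ref{proofmain}. Write $e(x)=\exp(2\pi\ii x)$, and define the following functions of a real frequency $\xi$:
$$z_i=e(\xi p_i),\qquad\zeta_i=1-z_i,\qquad\psi=\sum_i\zeta_i,\qquad\kappa_i=\int_0^{p_i}e(\xi x)\,dx .$$
Note that $\sum_i|\zeta_i|^2=2\re\psi$, $|\psi'|\le2\pi$, $\bar\kappa_iz_i=\kappa_i$ and $|\kappa_i|=|\zeta_i|/(2\pi|\xi|)\le p_i$. Since $|\psi(\xi)+2\pi\ii\xi|\le2\pi^2s\xi^2$,
\begin{equation}\label{low}
|\psi(\xi)|\ge\pi|\xi|\qquad\text{for}\quad|\xi|\le\Delta:=\tfrac1{2\pi s}.
\end{equation}

Let $\chi(t)=\sum_{k=0}^4\binom9kt^k(1-t)^{9-k}$. Then $\chi(t)+\chi(1-t)=1$, and $\chi$ is a linear combination of the powers $(1-t)^b$, $5\le b\le9$. For a set $A$ of units put
$$P_A(t)=\prod_{l\notin A}(1-t\zeta_l),\qquad I_{A,r}=\int_0^1\chi(t)\,t^rP_A(t)\,dt .$$
In subscripts we write $i$ and $ij$ for $\{i\}$ and $\{i,j\}$. Finally, let
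$$G_0=\sum_if_i^2|\kappa_i|^2,\qquad G_1=2\re\sum_{i\ne j}f_if_j\kappa_i\kappa_jI_{ij,0},\qquad G=G_0+G_1,$$
and
$$\mathcal R_m(g)=\sum_{k\ge1}g(km)-\tfrac1m\sum_{\ell\ge1}g(\ell).$$

\begin{lemma}\label{fourier}
We have $G(\ell)\ge0$ for every integer $\ell$. For admissible $m$,
$$V(m)=2\sum_{k\ge1}G(km)\qquad\text{and}\qquad V(m)-\tV(m)=2\mathcal R_m(G_1),$$
and the series converge absolutely.
\end{lemma}

\begin{proof}
Let $x_i$ be the initial point of arc $i$, and let $F$ equal $f_i$ on that arc. Its Fourier coefficients are $\hat F(\ell)=\sum_if_i\kappa_i(\ell)e(\ell x_i)$, with $\hat F(0)=0$. The estimation error is $\frac1m\sum_rF(U+r/m)$. Parseval's identity, used as is classical for systematic sampling (see Moran (1950)), gives $V(m)=2\sum_{k\ge1}\mathbb E|\hat F(km)|^2$.

Generate the cyclic order by independent uniform labels on a circle. The directed distance $t$ from label $i$ to label $j$ is uniform. Given $t$, each other unit lies between $i$ and $j$ independently with probability $t$. Hence $\mathbb E\,e(\ell(x_j-x_i))=z_i\int_0^1P_{ij}(t)\,dt$, and
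\begin{equation}\label{spec}
\mathbb E|\hat F(\ell)|^2=G_0(\ell)+\sum_{i\ne j}f_if_j\int_0^1\kappa_i\kappa_jP_{ij}(t)\,dt .
\end{equation}
At an integer frequency $\prod_lz_l=1$. Also $1-(1-t)\zeta_l=z_l(1-t\bar\zeta_l)$. So replacing $t$ by $1-t$ conjugates the integrand in \eqref{spec}, and the right-hand side equals $G(\ell)$.

Parseval's identity for the indicator of a single arc gives
$$2\sum_{k\ge1}G_0(km)=\sigma^2/m-\sum_ip_i^2f_i^2 .$$
For $m=1$ we have $V(1)=\sigma^2$, so $2\sum_{\ell\ge1}G_1(\ell)=\sum_ip_i^2f_i^2$. Comparison with \eqref{HR} gives the second identity.
\end{proof}

Thus the error of the Hartley--Rao formula is exactly the error of a Riemann sum for $G_1$. To estimate it we need bounds on $G_1$ and its derivative. Put
$$\Phi=\sum_i|f_i||\kappa_i|\le\sigma,\qquad\Phi_1=\sum_i|f_i||\kappa_i'| .$$
By Plancherel's theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{phi1}
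\|\Phi_1\|_{L^2(\mathbb R)}\lesssim\sum_i|f_i|p_i^{3/2}\le\sigma\sqrt s .
\end{equation}

\begin{lemma}\label{deriv}
For all real $\xi$,
\begin{equation}\label{d1}
|G_1|\lesssim\frac{\Phi^2}{1+|\psi|},\qquad|G_1'|\lesssim\frac{\Phi\Phi_1}{1+|\psi|}+\frac{\Phi^2}{(1+|\psi|)^2}.
\end{equation}
For $1\le\xi\le\Delta$,
\begin{equation}\label{d2}
|G_1'|\lesssim\sigma\Phi_1/\xi+\sigma^2\sqrt s\,\xi^{-3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $R=\re\psi$ and $Q_A(a,b)=\int_0^1t^a(1-t)^bP_A(t)\,dt$. We claim that for non-negative integers $a,b,k$ with $k\le a+1$ and $b\ge a+k$,
\begin{equation}\label{ind}
|Q_A(a,b)|\le C_{a,b,|A|}\,(1+|\psi|)^{-k}(1+R)^{k-a-1}.
\end{equation}
Since $|1-t\zeta_l|^2=1-t(1-t)|\zeta_l|^2$, we have $|P_A(t)|\le\exp(-t(1-t)(R-2|A|))$. This gives the case $k=0$.

Let $k\ge1$. We may assume $|\psi|>1$. We have $\partial_tP_A=-\sum_{l\notin A}\zeta_lP_{A\cup\{l\}}$ and $P_{A\cup\{l\}}=P_A+t\zeta_lP_{A\cup\{l\}}$. Integration by parts therefore gives
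\begin{align*}
\psi\,Q_A(a,b)={}&\mathbf 1_{\{a=0\}}+a\,Q_A(a-1,b)-b\,Q_A(a,b-1)\\
&-\sum_{l\notin A}\zeta_l^2\,Q_{A\cup\{l\}}(a+1,b)+Q_A(a,b)\sum_{l\in A}\zeta_l .
\end{align*}
If $a=0$, the second term is absent and $k=1$. By the case $k-1$ and $\sum_l|\zeta_l|^2=2R$, each of the five terms is at most a constant times $(1+|\psi|)^{1-k}(1+R)^{k-a-1}$ in modulus. This proves \eqref{ind} by induction.

Taking $a=r$ and $k=r+1$ we get $|I_{A,r}|\lesssim(1+|\psi|)^{-r-1}$ for $r\le2$ and $|A|\le3$. The derivative in $\xi$ is
$$I_{A,r}'=2\pi\ii\sum_{l\notin A}p_lz_l\,I_{A\cup\{l\},r+1},$$
so $|I'_{A,r}|\lesssim(1+|\psi|)^{-r-2}$ for $r\le1$ and $|A|\le2$. This proves \eqref{d1}.

Now let $1\le\xi\le\Delta$ and use \eqref{low}. The terms of $G_1'$ in which a factor $\kappa$ is differentiated total $O(\sigma\Phi_1/\xi)$. For the remaining terms, differentiate $I_{ij,0}=I_{i,0}+\zeta_jI_{ij,1}$ to get $I'_{ij,0}=I'_{i,0}+O(p_j\xi^{-2})$. Consequently
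$$\Bigl|\sum_{i\ne j}f_if_j\kappa_i\kappa_jI'_{ij,0}\Bigr|\lesssim\xi^{-2}\Bigl(\sigma\Bigl|\sum_jf_j\kappa_j\Bigr|+\sum_if_i^2p_i^2+\sigma\sum_j|f_j|p_j^2\Bigr).$$
The last two terms in the bracket are at most $\sigma^2\sqrt s$, because $\max_ip_i\le\sqrt s$. For the first, use $\sum_jp_jf_j=0$ and $|\kappa_j-p_j|\le p_j\min(2,\pi\xi p_j)\lesssim p_j^{3/2}\sqrt\xi$. They give $|\sum_jf_j\kappa_j|\lesssim\sigma\sqrt{s\xi}$, and \eqref{d2} follows.
\end{proof}

\subsection{Resonant frequencies}
By \eqref{d1}, the dangerous frequencies are those at which $\psi$ is small. Let
$$E_\rho=\{\xi\in\mathbb R:|\psi(\xi)|\le\rho\},\qquad E_\rho^+=E_\rho\cap(\Delta,\infty).$$
The identity $\psi(\xi)+\psi(\eta)-\psi(\xi+\eta)=\sum_i\zeta_i(\xi)\zeta_i(\eta)$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{sub}
|\psi(\xi\pm\eta)|^{1/2}\le|\psi(\xi)|^{1/2}+|\psi(\eta)|^{1/2}.
\end{equation}
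An {\em $L$-cell} is an interval $(rL,(r+1)L]$ with an integer $r\ge1$. In particular $(0,L]$ is not a cell. By \eqref{low} and \eqref{sub},
\begin{equation}\label{diam}
\text{each $\Delta$-cell meets $E_\rho$ in a set of diameter at most $2\rho$.}
\end{equation}
For $X>0$ define, with the convention $1/0=\infty$,
$$q(X)=\sum_{i:\,p_i\le1/(4X)}p_i,\qquad Z_\rho(X)=\min\Bigl(sX,\frac{\sqrt{s\rho}}{q(X)}\Bigr).$$
The next lemma says that there are few resonances when the small units carry much mass. Adding level sets of a characteristic function is an idea of Hal\'asz (1977). The integral identity in the proof is familiar from the potential theory of subordinators with drift, see Bertoin (1996), Ch.~III.

\begin{lemma}\label{count}
Let $X,\rho>0$.

{\rm(i)} The Lebesgue measure of $E_\rho\cap(0,2X]$ is at most $C\rho/q(X)$.

{\rm(ii)} If $\rho\le9/s$ and $L\ge\Delta$, then at most $CZ_\rho(X)/\sqrt{sL}$ of the $L$-cells meet $E_\rho\cap(0,2X]$.
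\end{lemma}

\begin{proof}
At most $2X/L\lesssim sX/\sqrt{sL}$ cells meet $(0,2X]$. It remains to prove the bounds involving $q=q(X)$, and we may assume $q>0$. Replace the small units by a drift:
$$\psi_0(\xi)=\sum_{i:\,p_i>1/(4X)}\zeta_i(\xi)-2\pi\ii q\xi .$$
For $|u|\le\pi$ we have $|1-\exp(\ii u)+\ii u|\le u^2/2\le\frac{\pi^2}4(1-\cos u)$. Hence $|\psi_0|\le4|\psi|$ on $[0,2X]$. On the whole real line $|\psi_0'|\le2\pi$, and $\psi_0$ satisfies \eqref{sub} by the same proof.

In the closed upper half-plane $\re\psi_0\ge0$ and the $\zeta_i$ are bounded. So for $\Lambda>0$ the function $1/(\Lambda+\psi_0)$ is analytic there, and it is asymptotic to $-1/(2\pi\ii q\xi)$ as $|\xi|\to\infty$. Cauchy's theorem on large half-discs gives
$$\int_{\mathbb R}\re\frac1{\Lambda+\psi_0(\xi)}\,d\xi=\frac1{2q}.$$
The integrand is positive, and it is at least $1/(4\Lambda)$ where $|\psi_0|\le\Lambda$. Therefore
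\begin{equation}\label{meas}
\mathrm{Leb}\{\xi:|\psi_0(\xi)|\le\Lambda\}\le2\Lambda/q .
\end{equation}
With $\Lambda=4\rho$ this proves (i).

For (ii), suppose some cell meets the set. Using cells whose indices have the more frequent parity, choose points $L<\xi_1<\ldots<\xi_r$ of $E_\rho\cap(0,2X]$ with gaps greater than $L$. Here $r$ is at least half the number of cells to be counted. Let $k^*=\lceil\sqrt{L/\rho}\,\rceil$. The $k^*r$ points
$$k\xi_r+\xi_j,\qquad0\le k<k^*,\quad1\le j\le r,$$
also have gaps greater than $L$. At each of them $|\psi_0|\le4(k^*)^2\rho\lesssim L$, since $\rho\lesssim L$. So $|\psi_0|\lesssim L$ on $k^*r$ disjoint intervals of length $L$. By \eqref{meas}, $k^*r\lesssim1/q$, and hence $r\lesssim\sqrt{\rho/L}/q$.
\end{proof}

We now pass from counting frequencies to weighting them by an arbitrary study variable.

\begin{lemma}\label{weight}
Let $\mu$ be a measure on $E_\rho\cap(0,\infty)$ such that $\mu(0,X]\le\alpha X$ and $q(X)\,\mu(0,X]\le\beta$ for all $X>0$. Then
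$$\int\Phi^2\,d\mu\lesssim\sigma^2(\alpha\rho+\beta).$$
In particular, if $\rho\le1/s$ and $\mu(0,X]\le AZ_\rho(X)$ for all $X>0$, then $\int\Phi^2d\mu\lesssim A\sigma^2\sqrt{s\rho}$.
\end{lemma}

\begin{proof}
Let $X_i=1/(4p_i)$. Write $\Phi=\Phi_++\Phi_-$, where $\Phi_+(\xi)$ collects the units with $X_i<\xi$. The Cauchy--Schwarz inequality gives $\Phi_+^2\lesssim\rho\,\xi^{-2}\sum_{i:\,X_i<\xi}f_i^2$ on $E_\rho$. Also
$$\int_{\xi>X}\xi^{-2}d\mu\le\int_X^\infty2u^{-3}\mu(0,u]\,du\le2\alpha/X .$$
Hence $\int\Phi_+^2d\mu\lesssim\alpha\rho\sigma^2$.

Number the units so that $p_1\le\ldots\le p_M$, and let $u_i=p_1+\ldots+p_i$, $u_0=0$. Then $q(X_i)\ge u_i$, so $\mu(0,X_i]\le\beta/u_i$. Let $g=|f_i|$ on $(u_{i-1},u_i]$. Since $|\kappa_i|\le p_i$,
$$\int\Phi_-^2d\mu\le\beta\sum_{i,j}\frac{|f_if_j|p_ip_j}{\max(u_i,u_j)}\le2\beta\int_0^1\frac{g(u)}u\int_0^ug(v)\,dv\,du\le4\beta\sigma^2 .$$
The last step uses Hardy's inequality, which states that $u^{-1}\int_0^ug$ has $L^2$ norm at most $2\|g\|_2$ (Hardy, Littlewood and P\'olya (1952), Th.~327).
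\end{proof}

Two consequences are
\begin{align}
\int_{E_\rho^+}\Phi^2\,d\xi&\lesssim\sigma^2\rho\sqrt{s\rho},&&\rho>0,\label{A}\\
\sum_{\ell\in E_\rho^+\cap\mathbb Z}\Phi(\ell)^2&\lesssim\sigma^2\rho\sqrt{s\rho},&&\tfrac12\le\rho\le1/s.\label{B}
\end{align}
Indeed, for $\rho\le1/s$ we may take $A=C\rho$, by \eqref{diam} and Lemma \ref{count}(ii) with $L=\Delta$. For $\rho>1/s$ in \eqref{A} we take $\alpha=1$ and $\beta=C\rho$, by Lemma \ref{count}(i).

The last lemma shows that the resonances cannot lie on multiples of many neighbouring sample sizes at once.

\begin{lemma}\label{window}
Assume the hypotheses of Theorem \ref{main}(b), and let $\mathcal M=\{m,\ldots,m+w-1\}$. For $\frac12\le\rho\le w/2$,
\begin{equation}\label{Cc}
\sum_{\nu\in\mathcal M}\ \sum_{\ell\in E_\rho^+\cap\nu\mathbb Z}\Phi(\ell)^2\lesssim\sigma^2\rho\,(w/\rho)^{1/4}\sqrt{s\rho}.
\end{equation}
\end{lemma}

\begin{proof}
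Let $\tau=w/\rho$ and $B=\tau^{3/2}/s\ge\Delta$. We first show that for any interval $\mathcal I\subset(0,B]$ of length at most $8\rho$,
\begin{equation}\label{deg}
\#\{(k,\nu):k\ge1,\ \nu\in\mathcal M,\ k\nu\in\mathcal I\}\lesssim\rho\tau^{1/4}.
\end{equation}
If $\tau>m^{1/5}$, then $B\le\tau^9$. The interval contains $O(\rho)$ integers, and an integer $\ell$ has $O(\ell^{1/36})$ divisors (Hardy and Wright (1979), Th.~315). So \eqref{deg} holds.

If $\tau\le m^{1/5}$, let $k_0\le B/m$ be the least $k$ that occurs. Every $k$ that occurs satisfies $km\le k_0(m+w)+4m$. So there are at most $5+k_0w/m$ values of $k$, each with at most $1+8\rho/k_0$ values of $\nu$. The product is $O(\rho+k_0w/m)$, and
$$k_0w/m\le Bw/m^2=\rho\tau^{5/2}/(sm^2)\le\rho .$$
This proves \eqref{deg}.

Let $\mu$ be the sum over $\nu\in\mathcal M$ of the counting measures of $E_\rho^+\cap\nu\mathbb Z$. Fix $X>0$, and put $Z=Z_\rho(X)$ and $E'=E_{4\rho}\cap(0,\min(B,X)]$. Let $a$ be the number of $\Delta$-cells meeting $E'$, and $b$ the number of $B$-cells meeting $E_\rho\cap(0,X]$. Let $d_\nu$ be the number of multiples of $\nu$ in $E'$. None of these multiples lies in $(0,\Delta]$, by \eqref{low} and $\pi m>4\rho$. So \eqref{diam} and \eqref{deg} give $\sum_\nu d_\nu\lesssim a\rho\tau^{1/4}$.

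Consider the multiples of $\nu$ in $E_\rho\cap(0,X]$. At most $d_\nu$ of them lie in $(0,B]$. At most $1+d_\nu$ lie in any one $B$-cell, since their non-zero differences from the smallest one belong to $E'$ by \eqref{sub}. Therefore
\begin{equation}\label{mu}
\mu(0,X]\lesssim bw+(b+1)\,a\rho\tau^{1/4}.
\end{equation}
Lemma \ref{count}(ii) gives $b\lesssim Z\tau^{-3/4}$, so $bw\lesssim Z\rho\tau^{1/4}$.

To bound $(b+1)a$, take $0$ together with at least $b/2$ points of $E_\rho\cap(B,X]$, with gaps greater than $B$. Take also at least $a/2$ points of $E'\cap(\Delta,B]$, with gaps greater than $\Delta$. The sums of a point of the first set and a point of the second are more than $\Delta$ apart. They lie in $E_{9\rho}\cap(\Delta,2X]$ by \eqref{sub}. Lemma \ref{count}(ii) with $L=\Delta$ gives $(b+1)a\lesssim Z$.

Thus \eqref{mu} becomes $\mu(0,X]\lesssim\rho\tau^{1/4}Z_\rho(X)$, and Lemma \ref{weight} applies.
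\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
Let $1\le w\le m$ and let $\nu\ge m$ be admissible. For now we do not assume $s\ge m^{-3/2}$. Define
$$\theta(\xi)=\max\bigl(0,1-2|\psi(\xi)|/w\bigr)\quad\text{for }\xi>\Delta,\qquad\theta(\xi)=0\quad\text{for }\xi\le\Delta .$$
By \eqref{low}, $|\psi(\Delta)|\ge1/(2s)\ge w/2$, so $\theta$ is Lipschitz. Put $H=(1-\theta)G_1$. Summation by parts, with the kernel $\lfloor\xi/\nu\rfloor-\lfloor\xi\rfloor/\nu$, gives
\begin{equation}\label{abel}
|\mathcal R_\nu(H)|\le\int_1^\infty\min(1,\xi/m)\,|H'(\xi)|\,d\xi .
\end{equation}
By \eqref{d2}, \eqref{phi1} and the Cauchy--Schwarz inequality, the range $\xi\le\Delta$ contributes $O(\sigma^2\sqrt{s/m})$.

For almost all $\xi>\Delta$ we have $1-\theta\lesssim|\psi|/(w+|\psi|)$ and $|\theta'|\lesssim1/(w+|\psi|)$. So \eqref{d1} gives
$$|H'|\lesssim\frac{\Phi\Phi_1}{w+|\psi|}+\frac{\Phi^2}{(1+|\psi|)(w+|\psi|)}.$$
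In the sums below, $\rho$ runs through the numbers $2^kw\ge\frac12$, $k\in\mathbb Z$. The least such $\rho$ with $\rho\ge|\psi|$ satisfies $\rho\asymp1+|\psi|$. By \eqref{A},
$$S:=\int_\Delta^\infty\frac{\Phi^2\,d\xi}{(1+|\psi|)(w+|\psi|)}\lesssim\sigma^2\sum_\rho\frac{\sqrt{s\rho}}{w+\rho}\lesssim\sigma^2\sqrt{s/w}.$$
The range $\xi>\Delta$ contributes $O(S^{1/2}\|\Phi_1\|_2+S)$ to \eqref{abel}. Since $sw\le1$, we conclude that $|\mathcal R_\nu(H)|\lesssim\sigma^2\sqrt{s/w}$.

Next, by \eqref{d1} and \eqref{B},
$$\frac1\nu\sum_{\ell\ge1}\theta(\ell)|G_1(\ell)|\lesssim\frac{\sigma^2}m\sum_{\rho\le w/2}\sqrt{s\rho}\lesssim\sigma^2\sqrt{s/w}.$$
Lemma \ref{fourier} now gives
\begin{equation}\label{key}
V(\nu)-\tV(\nu)=2\sum_{k\ge1}\theta(k\nu)G_1(k\nu)+O\bigl(\sigma^2\sqrt{s/w}\bigr).
\end{equation}

Under the hypotheses of (b), \eqref{d1} and \eqref{Cc} yield
$$\frac1w\sum_{\nu\in\mathcal M}\sum_{k\ge1}\theta(k\nu)|G_1(k\nu)|\lesssim\frac{\sigma^2}w\sum_{\rho\le w/2}(w/\rho)^{1/4}\sqrt{s\rho}\lesssim\sigma^2\sqrt{s/w}.$$
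This proves (b). For $w=1$, inequality \eqref{Cc} follows directly from \eqref{B}, without the assumption $s\ge m^{-3/2}$. This proves the upper bound in (a).

For the lower bound take $w=\nu=m$ in \eqref{key}. At integers $G_1\ge-G_0$, because $G\ge0$. By \eqref{diam}, a $\Delta$-cell contains at most two multiples of $m$ at which $\theta>0$. Hence
$$\sum_{k\ge1}\theta(km)G_0(km)\le2\sum_if_i^2\sum_{r\ge1}\min\bigl(p_i^2,(\pi r\Delta)^{-2}\bigr)\lesssim\frac{\sigma^2}\Delta\lesssim\sigma^2\sqrt{s/m}.$$
This completes the proof. \qed

\subsection{A frame with two sizes}
Let $N\ge2$ and $0<\delta\le1/4$. Consider $N$ small units with $p_i=\delta/N$ and $N$ large units with $p_i=(1-\delta)/N$, and let $y_i=1$ for all $i$. Modulo $1/N$, the cumulated size performs a random walk with steps $\pm\delta/N$. If $m$ divides $N$, a small unit can be selected only when this walk crosses one particular level. The selections of small units therefore come in bursts, although the order is random.

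\begin{proposition}\label{two}
{\rm(a)} If $m$ divides $N$, then
$$V(m)\ge\sigma^2\,\frac{1-\cos^N(2\pi\delta)}{\pi^2N\delta(1-\delta)}.$$

{\rm(b)} There is an absolute constant $\eta\in(0,1/4)$ with the following property. If $N^{-1/2}\le\delta\le\eta$ and an admissible $m$ has a multiple $\ell$ with $|\ell-N|\le\eta N\delta^2$, then $V(m)\gtrsim\sigma^2/(N\delta)$.
\end{proposition}

\begin{proof}
The ratio $V(m)/\sigma^2$ does not change when $f$ is rescaled. So we may take $f_i=1-\delta$ on small units and $f_i=-\delta$ on large ones, with $\sigma^2=\delta(1-\delta)$. By Lemma \ref{fourier}, $V(m)\ge2G(\ell)$ for any positive multiple $\ell$ of $m$.

Adding a constant to $F$ does not change $\hat F(\ell)$, and the derivation of \eqref{spec} did not use that $F$ has mean zero. We may therefore apply \eqref{spec} to the indicator of the small units. Put
$$d=\ell-N,\quad z=e(\ell\delta/N),\quad u=1-t+tz,\quad v=1-t+t\bar z\,e(d/N).$$
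By the symmetry $t\mapsto1-t$,
\begin{equation}\label{ex}
G(\ell)=\frac{|1-z|^2}{4\pi^2\ell^2}\Bigl[N+2N(N-1)\re\int_0^{1/2}zu^{N-2}v^N\,dt\Bigr].
\end{equation}

(a) Take $\ell=N$, so that $v=\bar u$, and let $\omega=\cos(2\pi\delta)\ge0$. Then $\re(z\bar u^2)\ge\omega$ and $|u|^2\ge1-2t(1-\omega)\ge0$. The bracket in \eqref{ex} is thus at least
$$N+N\omega\,\frac{1-\omega^{N-1}}{1-\omega}=N\,\frac{1-\omega^N}{1-\omega}.$$
As $|1-z|^2=2(1-\omega)$, we get $2G(N)\ge(1-\omega^N)/(\pi^2N)$.

(b) Here $N/2\le\ell\le2N$, so $2\delta\le|1-z|\le4\pi\delta$. Put $\Lambda=N|1-z|^2$. Then $\Lambda\ge1$ and $|d|\le\eta\Lambda$. The integrand in \eqref{ex} equals $|u|^{2N}\,zu^{-2}\,(v/\bar u)^N$. If $\eta$ is small, then for $0\le t\le1/2$ we have $|u|\ge\frac12$, $|zu^{-2}-1|\le\frac12$ and
$$\exp(-2t\Lambda)\le|u|^{2N}\le\exp(-t\Lambda/2),\qquad|(v/\bar u)^N-1|\le\exp(4\pi t|d|)-1 .$$
So the real part of the integral is at least
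$$\tfrac12\int_0^{1/2}\exp(-2t\Lambda)\,dt-\tfrac32\int_0^\infty\exp(-t\Lambda/2)\bigl(\exp(4\pi\eta t\Lambda)-1\bigr)dt .$$
The first term is at least $1/(8\Lambda)$ and the second is $O(\eta/\Lambda)$. For small $\eta$ the difference is $\gtrsim1/\Lambda$, and \eqref{ex} gives $G(\ell)\gtrsim1/N$.
\end{proof}

Given integers $K\ge2$, $m_0$ and $w$ with $1\le w\le\eta^3m_0$, choose
\begin{equation}\label{par}
N=Km_0,\qquad N\delta^2=1+K(w-1)/\eta .
\end{equation}
Then $N^{-1/2}\le\delta\le\eta$. Every integer $\nu$ with $|\nu-m_0|<w$ is admissible and satisfies $|K\nu-N|\le\eta N\delta^2$. Hence
\begin{equation}\label{sharp}
V(\nu)\gtrsim\frac{\sigma^2}{\sqrt{Km_0\,(1+K(w-1))}}\qquad\text{whenever }|\nu-m_0|<w .
\end{equation}
Here $\sum_ip_i^2\asymp1/(Km_0)$ and $\tV(\nu)\le\sigma^2/\nu$. So the upper bound in Theorem \ref{main}(a) has the right order when $m_0/K$ is large. The bound in (b) has the right order when $K$ is fixed and $m_0/w$ is large. With $K=2$ and $w=1$ we see that the largest possible design effect at sample size $m$ has order exactly $\sqrt m$.

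\section{Equal-precision allocation in two-stage sampling}

\subsection{General bounds}
We use the setting of Subsection 3.2.3 of WW. Subpopulation $j=1,\ldots,J$ has total $t_j\ne0$, and its primary sampling units (PSUs) form strata $h\in\mathcal H_j$. Independently in each stratum, $m_h$ PSUs are drawn by the Hartley--Rao scheme. The symbols $p_{h,i}$, $f_{h,i}$, $\sigma_h$, $V_h$, $\tV_h$ refer to the PSU totals in stratum $h$. The secondary units (SSUs) of PSU $i$ form strata $g$, with sizes $N_{h,i,g}$ and variances $S^2_{h,i,g}>0$. In each selected PSU, $n_{h,i,g}$ SSUs are drawn from stratum $g$ by simple random sampling without replacement.

The true squared CV of the $\pi$-estimator of $t_j$ is
\begin{equation}\label{T}
T_j=\frac1{t_j^2}\sum_{h\in\mathcal H_j}\Bigl(V_h(m_h)+\frac{W_h}{m_h}\Bigr),\qquad W_h=\sum_{i,g}\frac{N^2_{h,i,g}S^2_{h,i,g}}{p_{h,i}}\Bigl(\frac1{n_{h,i,g}}-\frac1{N_{h,i,g}}\Bigr).
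\end{equation}
An allocation is {\em feasible} if the $m_h$ are admissible integers, $0<n_{h,i,g}\le N_{h,i,g}$, and
$$\sum_hm_h\le m,\qquad\sum_{h,i,g}m_hp_{h,i}n_{h,i,g}\le n .$$
As in WW, the $n_{h,i,g}$ are treated as real numbers. Let $T^{\rm opt}$ be the infimum of $\max_jT_j$ over feasible allocations. Requiring $T_1=\ldots=T_J$ does not change it, since any $T_j$ can be raised continuously by lowering second-stage sizes.

Replacing $V_h$ by $\tV_h$ in \eqref{T} gives the criterion of WW,
$$\tT_j=\sum_{h\in\mathcal H_j}\frac1{m_h}\Bigl(\gamma_h+\sum_{i,g}\frac{\beta_{h,i,g}}{p_{h,i}n_{h,i,g}}\Bigr)-c_j,$$
where, for $h\in\mathcal H_j$,
$$\gamma_h=\frac1{t_j^2}\Bigl(\sum_ip_{h,i}(1+p_{h,i})f_{h,i}^2-\sum_{i,g}\frac{N_{h,i,g}S^2_{h,i,g}}{p_{h,i}}\Bigr),$$
$$\beta_{h,i,g}=\frac{N^2_{h,i,g}S^2_{h,i,g}}{t_j^2},\qquad c_j=\frac1{t_j^2}\sum_{h\in\mathcal H_j}\sum_ip_{h,i}^2f_{h,i}^2 .$$
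Assume, as they do, that all $\gamma_h>0$. Put
$$a_j=\frac1{\sqrt m}\sum_{h\in\mathcal H_j}\sqrt{\gamma_h},\qquad b_j=\frac1{\sqrt n}\sum_{h\in\mathcal H_j}\sum_{i,g}\sqrt{\beta_{h,i,g}},\qquad D=aa^T+bb^T-\mathrm{diag}(c).$$
Let $\lambda$ be the largest eigenvalue of $D$. WW assume that it is the only positive one, which we shall not need. By the Perron--Frobenius theorem it has a unit eigenvector $v$ with positive entries. The {\em eigenvector allocation} of WW is
$$m_h^*=\frac{\sqrt m\,v_j\sqrt{\gamma_h}}{v^Ta},\qquad n^*_{h,i,g}=\frac{\sqrt n\,v_j\sqrt{\beta_{h,i,g}}}{m_h^*\,p_{h,i}\,v^Tb},\qquad h\in\mathcal H_j .$$
It exhausts both budgets and gives $\tT_j=\lambda$ for all $j$. For an integer $w\ge1$, let $T^{(w)}$ be the infimum of $\max_jT_j$ over feasible allocations with $|m_h-m_h^*|<w$ for all $h$. No restriction is placed on changes at the second stage.

\begin{theorem}\label{alloc}
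Let $0<\varepsilon\le1/2$ and assume that, for all $h,i,g$,
\begin{equation}\label{reg}
m_h^*p_{h,i}\le\varepsilon,\qquad m_h^*\ge\varepsilon^{-2},\qquad n^*_{h,i,g}\le N_{h,i,g}.
\end{equation}
Then
\begin{equation}\label{opt}
(1-C\varepsilon^{1/2})\,\lambda\le T^{\rm opt}\le(1+C\varepsilon^{1/3})\,\lambda,
\end{equation}
and for every integer $w\ge1$,
\begin{equation}\label{loc}
T^{(w)}\le C\bigl(1+\sqrt{\varepsilon m/w}\bigr)\,\lambda .
\end{equation}
For $w=1$, the bound in \eqref{loc} holds for the allocation $(\lfloor m_h^*\rfloor,n^*_{h,i,g})$ itself.
\end{theorem}

\begin{proof}
By \eqref{reg}, $\tV_h(x)\ge\sigma_h^2/(2x)$ for $1\le x\le m_h^*$. Also $W_h\ge0$, both for the eigenvector allocation and for every feasible one.

We begin with the lower bound. For a feasible allocation, the Cauchy--Schwarz inequality applied to each budget gives
$$\sum_jv_j^2(\tT_j+c_j)\ge(v^Ta)^2+(v^Tb)^2 .$$
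That is, $\sum_jv_j^2\tT_j\ge v^TDv=\lambda$, so $\tT_j\ge\lambda$ for some $j$. Apply Theorem \ref{main}(a) with $s=\sum_ip_{h,i}^2\le\varepsilon/m_h^*$:
$$\tV_h(m_h)-V_h(m_h)\le\frac{C\sqrt\varepsilon\,\sigma_h^2}{\min(m_h,m_h^*)}\le2C\sqrt\varepsilon\,\bigl(\tV_h(m_h)+\tV_h(m_h^*)\bigr).$$
Summing over $h\in\mathcal H_j$ gives $T_j\ge\tT_j-2C\sqrt\varepsilon\,(\tT_j+\lambda)$. If $2C\sqrt\varepsilon\le1$, it follows that $T_j\ge(1-4C\sqrt\varepsilon)\lambda$. Otherwise this inequality is trivial.

For the upper bounds keep the sizes $n^*_{h,i,g}$. Choose integers $w_h$ with
$$1\le w_h\le\bar w_h:=\bigl\lceil\lfloor m_h^*\rfloor/2\bigr\rceil,$$
and draw $m_h$ uniformly from the $w_h$ consecutive integers ending at $\lfloor m_h^*\rfloor$. Every outcome is feasible and satisfies $|m_h-m_h^*|<w_h$. The least of these integers, say $m_h'$, is at least $\max(w_h,m_h^*/2)$. By \eqref{reg}, Theorem \ref{main}(b) applies at $m_h'$ with $s=2\varepsilon/m_h'$. It gives
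$$\mathbb E\,|V_h(m_h)-\tV_h(m_h)|\lesssim\sqrt{\varepsilon m_h^*/w_h}\ \tV_h(m_h^*).$$
Moreover $0\le1/m_h-1/m_h^*\le2w_h/(m_h^*)^2$, and the coefficient of $1/x$ in $\tV_h(x)$ is at most $2\sigma_h^2$. Therefore
\begin{equation}\label{rand}
\mathbb E\Bigl[V_h(m_h)+\frac{W_h}{m_h}\Bigr]\le\Bigl(1+\frac{Cw_h}{m_h^*}+C\sqrt{\frac{\varepsilon m_h^*}{w_h}}\Bigr)\Bigl(\tV_h(m_h^*)+\frac{W_h}{m_h^*}\Bigr).
\end{equation}
In each stratum some outcome is no worse than this mean. Taking $w_h=\lceil\varepsilon^{1/3}m_h^*/4\rceil$ proves the upper bound in \eqref{opt}. Taking $w_h=\min(w,\bar w_h)$, for which $m_h^*/w_h\le4+m/w$, proves \eqref{loc} and the last assertion.
\end{proof}

\begin{remark}\label{jitter}
The estimator is unbiased given the sizes $m_h$. So \eqref{rand} also bounds the variance of the design in which the $m_h$ are really drawn at random. With $w_h=\lceil\varepsilon^{1/3}m_h^*/4\rceil$ this design attains $(1+C\varepsilon^{1/3})\lambda$ in every subpopulation. It needs no information beyond the eigenvector allocation and the frame.
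\end{remark}

\begin{remark}
If in addition $1/\varepsilon\le n^*_{h,i,g}\le N_{h,i,g}/2$, rounding these sizes down multiplies $W_h$ by $1+O(\varepsilon)$. Then \eqref{opt} and \eqref{loc} also hold with integer sizes at both stages.
\end{remark}

\subsection{Populations for which the eigenvector allocation fails}

\begin{theorem}\label{lower}
Let $J\ge1$, $K\ge2$, $m_0\ge K^2$ and $1\le w\le\eta^3m_0$ be integers, with $\eta$ from Proposition \ref{two}. Put $\varepsilon=1/K$ and $m=n=Jm_0$. There is a population with $J$ subpopulations and a positive study variable such that:

{\rm(i)} all $\gamma_h>0$, the matrix $D$ has exactly one positive eigenvalue, and \eqref{reg} holds;

{\rm(ii)} the eigenvector allocation is integer, with $m_h^*=m_0$ and $n^*_{h,i,g}=1$;

{\rm(iii)} we have
$$T^{(w)}\gtrsim\lambda\,\sqrt{\frac{\varepsilon m_0}{1+(w-1)/\varepsilon}}\,.$$
\end{theorem}

\begin{proof}
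Let each subpopulation be a single stratum with the two-size frame \eqref{par}. Let PSU $i$ consist of one stratum of two SSUs, with values $(1\pm p_i)/2$. Then every PSU total is $1$, the variance within PSU $i$ is $p_i^2/2$, and
$$t_j=2N,\qquad\sigma^2=N^2\Bigl(\frac1{\delta(1-\delta)}-4\Bigr)>1,\qquad t_j^2\gamma_h\ge\sigma^2-1>0 .$$
By symmetry $v$ is constant and $m_h^*=m_0$. Since $\sqrt{\beta_{h,i,g}}$ is proportional to $p_i$, all $n^*_{h,i,g}$ are equal, and the second budget makes them $1$. This proves (ii) and \eqref{reg}.

At this allocation $W_h=1$, so
$$0<\lambda=\frac{\tV(m_0)+1/m_0}{4N^2}\le\frac{2\sigma^2}{4N^2m_0}.$$
The other eigenvalues of $D$ equal $-c_1<0$, which proves (i). Finally, every feasible allocation has $T_j\ge V(m_h)/(4N^2)$, where $h$ is the stratum of subpopulation $j$. So (iii) follows from \eqref{sharp}.
\end{proof}

Fix $J$, and let $\varepsilon=1/K$ be small enough for the lower bound in \eqref{opt} to be at least $\lambda/2$. Theorems \ref{alloc} and \ref{lower} determine the worst case over populations satisfying \eqref{reg}. For $m=Jm_0$ and $w$ as in Theorem \ref{lower},
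$$\sup\frac{T^{(1)}}{T^{\rm opt}}\asymp\sqrt{\varepsilon m},\qquad\sup\frac{T^{(w)}}{T^{\rm opt}}\asymp\sqrt{\frac mw}.$$
The constants depend only on $J$ in the first relation, and on $J$ and $\varepsilon$ in the second.

\begin{remark}
For $w=1$ we have $\delta=N^{-1/2}$ and $\sigma^2/t_j^2\asymp\sqrt N$. Hence $\lambda\lesssim\sqrt{K/m_0}\le m_0^{-1/4}$, whereas \eqref{sharp} gives $T_j\gtrsim1$ at the eigenvector allocation. So, as $m_0\to\infty$, the announced CV tends to zero and the true CV does not. This remains so when $K\to\infty$, that is, when all inclusion probabilities tend to zero.
\end{remark}

\begin{remark}
The improvement does not depend on leaving part of the budget unused. For $J=2$, take $m_0-x$ and $m_0+x$ PSUs, with one SSU in each. Both budgets are then met with equality. Apply Theorem \ref{main}(b) on the two sides of $m_0$ and average the sum of the two absolute errors over $0\le x<\lceil\varepsilon^{1/3}m_0/4\rceil$. As in \eqref{rand}, some $x$ gives $\max_jT_j\le(1+C\varepsilon^{1/3})\lambda$.
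\end{remark}

\section{Numerical example}
Take $1000$ PSUs with $990$ dwellings and $1000$ PSUs with $10$ dwellings, and let every PSU have the same total of the study variable. Draw $500$ PSUs with probabilities proportional to the number of dwellings. By Proposition \ref{two}(a), the true first-stage standard error is more than twice the one given by \eqref{HR}. Table 1 lists further cases. Its entries are lower bounds, obtained from the proposition, $\tV(m)\le\sigma^2/m$ and $\cos x\le\exp(-x^2/2)$ for $0\le x\le\pi/2$. No simulation is involved.

\begin{center}
\begin{tabular}{rrrrr}\hline
PSUs $2N$ & $\delta$ & $m$ & sampling fraction & $V(m)/\tV(m)$ at least\\\hline
200 & 1/40 & 50 & 25\% & 1.4\\
2\,000 & 1/100 & 500 & 25\% & 4.4\\
20\,000 & 1/400 & 5\,000 & 25\% & 14.3\\
20\,000 & 1/400 & 1\,000 & 5\% & 2.8\\
2\,000\,000 & 1/4000 & 100\,000 & 5\% & 28.7\\\hline
\end{tabular}

\smallskip
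Table 1: True and approximate first-stage variance for the two-size frame
\end{center}

\section{Conclusions}
Under Hartley--Rao sampling, the two parts of the eigenproblem solution behave differently. Under \eqref{reg} with small $\varepsilon$, no feasible allocation improves the eigenvalue by more than a fraction $O(\sqrt\varepsilon)$, and the eigenvalue is nearly attainable. The eigenvector allocation, on the other hand, can be improved by a factor of order $\sqrt{\varepsilon m}$, and this order is exact. A small proportional randomization of the first-stage sizes removes the loss for every such population.

The extremal frames have very unequal PSU sizes and a special arithmetic structure, so they cast no doubt on the Labour Force Survey computations of WW. We have not optimized the constants. Nor do we claim that the powers of $\varepsilon$ in \eqref{opt}, or in \eqref{loc} for $w>1$, are best possible.

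\vspace{8mm}\small
\noindent{\bf References}
\begin{enumerate}
\item {\sc van Berkel, K., Vondenhoff, E.} Exact and approximation formulas for second-order inclusion probabilities in randomized systematic sampling with unequal probabilities and without replacement. {\em Survey Meth.} (June 2026).
\item {\sc Bertoin, J.} {\em L\'evy Processes}, Cambridge Univ. Press, 1996.
\item {\sc Chauvet, G.} On a characterization of ordered pivotal sampling. {\em Bernoulli} {\bf 18} (2012), 1320--1340.
\item {\sc Connor, W.S.} An exact formula for the probability that two specified sampling units will occur in a sample drawn with unequal probabilities and without replacement. {\em J. Amer. Statist. Assoc.} {\bf 61} (1966), 384--390.
\item {\sc Douc, R., Capp\'e, O., Moulines, E.} Comparison of resampling schemes for particle filtering. arXiv:cs/0507025 (2005).
\item {\sc Gerber, M., Chopin, N., Whiteley, N.} Negative association, ordering and convergence of resampling methods. {\em Ann. Statist.} {\bf 47} (2019), 2236--2260.
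\item {\sc Hal\'asz, G.} Estimates for the concentration function of combinatorial number theory and probability. {\em Period. Math. Hungar.} {\bf 8} (1977), 197--211.
\item {\sc Hardy, G.H., Littlewood, J.E., P\'olya, G.} {\em Inequalities}, 2nd ed., Cambridge Univ. Press, 1952.
\item {\sc Hardy, G.H., Wright, E.M.} {\em An Introduction to the Theory of Numbers}, 5th ed., Oxford Univ. Press, 1979.
\item {\sc Hartley, H.O., Rao, J.N.K.} Sampling with unequal probabilities and without replacement. {\em Ann. Math. Statist.} {\bf 33} (1962), 350--374.
\item {\sc Khan, M.G.M., Weso\l owski, J.} Neyman-type sample allocation for domains-efficient estimation in multistage sampling. {\em AStA Adv. Stat. Anal.} {\bf 103} (2019), 563--592.
\item {\sc Knottnerus, P.} {\em On second-order inclusion probabilities and variances among large randomized PPS samples.} Discussion paper 201127, Statistics Netherlands, 2011.
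\item {\sc Moran, P.A.P.} Numerical integration by systematic sampling. {\em Proc. Cambridge Philos. Soc.} {\bf 46} (1950), 111--115.
\item {\sc Niemiro, W., Weso\l owski, J.} Fixed precision optimal allocation in two-stage sampling. {\em Appl. Math.} {\bf 28} (2001), 73--82.
\item {\sc Weso\l owski, J., Wieczorkowski, R.} An eigenproblem approach to optimal equal-precision sample allocation in subpopulations. arXiv:1503.08686 (2015).
\end{enumerate}
\end{document}
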